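# The Flow Complex Is Hard to Compute Even When It Is Small

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the topology of a union of balls can be computed at a cost governed by the number of critical points of the distance function to the centers, rather than by the size of their Delaunay triangulation. We prove that the critical points can be listed in output-polynomial time if and only if P = NP. Knowing them does not remove the difficulty. For $n$ points in general position with at most $4n$ critical points, all of them given, it is PSPACE-hard to compute the Hasse diagram of the flow complex, or to decide whether a union of balls around the points is contractible. Consequently, the Čech persistence barcode can be computed in output-polynomial time if and only if P = PSPACE. We also show, without any complexity assumption, that such a union need not be homotopy equivalent to any simplicial complex of polynomial size.

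## 1 Introduction

Our aim is to determine the cost of computing the topology of the union $X_\alpha$ of the balls of radius $\alpha$ around a finite set $X\subset\mathbb{Q}^d$, when $d$ is part of the input.

Giesen, Kühne and Laue [14] use such a union to sketch the support of a probability measure. They represent it by the Hasse diagram of the flow complex, which has one cell for each critical point of the distance function $d_X$. The attraction of this choice is that the flow complex can be far smaller than the Čech and Delaunay complexes. It is then natural to ask whether a small flow complex can also be computed quickly.

**Output-polynomial time.** An algorithm runs in output-polynomial time if its running time is polynomial in the combined length of its input and output. The Delaunay triangulation of points in general position can be computed in such time [2].

We show that the flow complex behaves differently, also for points in general position.

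1. The critical points can be listed in output-polynomial time if and only if P = NP. Under the exponential time hypothesis, the exponent of the running time must grow linearly with $d$, even if the output has linear size (Theorem 7).
2. Suppose that there are at most $4|X|$ critical points and that they are part of the input. It is still PSPACE-hard to compute the Hasse diagram, or to decide whether $X_\alpha$ is contractible. The Čech barcode has an output-polynomial algorithm if and only if P = PSPACE (Theorem 10).
3. With at most $4|X|$ critical points, $X_\alpha$ can have torsion so large that every homotopy equivalent simplicial complex has $2^{|X|^{\Omega(1)}}$ simplices (Theorem 11).

The difficulty is to encode a computation without creating critical points. For comparison, $n$ points near the vertices of a regular simplex already have $2^n-1$ of them. We first turn a function given by a circuit into a concave quadratic program with the same critical points and the same sublevel set topology (Theorem 8). We then turn the program into a point set, adding only linearly many critical points (Theorem 4).

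**Related work.** The flow complex is due to Giesen and John [12]. Its relation to unions of balls is studied in [3, 8]. Giesen and Kühne [13] compute its Hasse diagram without building the Delaunay triangulation. Recently, Bjerkevik et al. [5] obtained large practical speedups for exact Čech persistence in high dimensions by concentrating on the critical simplices, which they call uncrowded. The output-sensitive algorithm of Chen and Kerber [9] takes the entire filtered complex as its input.

On the negative side, Edelsbrunner and Pach [10] show that the Betti numbers of $X_\alpha$ can be as large, up to a constant factor, as a worst-case Delaunay triangulation. Rudolph [21] proves that clique homology is PSPACE-complete. Pardalos and Vavasis [20] prove that quadratic programming with one negative eigenvalue is NP-hard. Kalai [16] finds simplicial complexes whose torsion is doubly exponential in the number of vertices. None of these results bounds the number of critical points of the instances, and we know of no earlier lower bound for our problems that holds when the output is small.

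We use several known ideas. Describing the Čech filtration by the variance is a special case of [1]. Small linear programs that approximate a parabola go back to Ben-Tal and Nemirovski [4], and ours uses the sawtooth identity of Yarotsky [22]. Enforcing gates by geometrically decreasing weights is due to Krentel [17], and was developed for quadratic programs by Fearnley et al. [11]. Iterating a map with two alternating registers follows Branicky [7].

## 2 Flow Complex

We collect the definitions and known facts that we need. General position means that no $d+1$ points lie on a hyperplane and no $d+2$ on a sphere. Homology has integer coefficients unless a field is named.

**Critical points.** Let $N(z)$ be the set of points of $X$ nearest to $z$. The point $z$ is critical if $z\in\operatorname{conv}N(z)$, and its index is the dimension of this hull. It is *simple* if the hull is a simplex with vertex set $N(z)$ that contains $z$ in its relative interior.

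**Union of balls.** By the nerve theorem, $X_\alpha$ is homotopy equivalent to the Čech complex, which consists of the subsets of $X$ that fit in a ball of radius $\alpha$. Suppose that all critical points are simple. As $\alpha$ grows, the homotopy type changes only by attaching an $i$-cell at $\alpha=d_X(z)$ for each critical point $z$ of index $i$ [3, 8]. Hence the barcode, which lists the persistence intervals of positive length in all degrees, has at most as many entries as there are critical points.

**Flow.** Let $r(z)$ be the radius of the smallest ball enclosing $N(z)$. The gradient flow of $d_X$ moves $z\notin X$ away from the center of this ball with speed $v=(1-r^2/d_X^2)^{1/2}$. The flow is continuous, $d_X$ increases along it at rate $v^2$, and $r$ does not decrease [18]. Since $r$ takes finitely many values, a flow line either reaches a critical point in finite time or has $d_X\to\infty$.

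The incidence relation of [14] therefore reads as follows: a critical point $y$ is incident to a critical point $x$ if flow lines starting arbitrarily close to $y$ reach $x$. The $\alpha$-flow complex is the Hasse diagram of this relation on the critical points in $X_\alpha$. We call $y$ *maximal* in it if $y$ is incident to no other critical point in $X_\alpha$.

**Constants.** In our constructions, a large or small constant is a positive rational number computable in polynomial time. It may be exponentially large or small.

## 3 Concave Programs

For a $C^1$ function $E$ on a polytope $Z$, call $z$ *critical* if $\nabla E(z)\cdot(z'-z)\ge0$ for all $z'\in Z$.

**Programs.** A program is a rational concave quadratic function $q$ on a rational polytope $Q$. A critical point is *simple* if, within the affine hull of $Q$, the tight inequalities are independent, their multipliers are positive, and $q$ is strictly concave on the face they define. The dimension of this face is the index.

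**Standard form.** Suppose that $Q$ is given in its affine hull by $n-1$ inequalities that can all be satisfied strictly. Scale the slacks so that their sum stays below 1, and take the remainder as an $n$th coordinate. With $\Delta\subset\mathbb{R}^n$ the standard simplex, this gives

$$Q=\{\lambda\in\Delta: A\lambda=0\},\qquad q(\lambda)=c\cdot\lambda-|P\lambda|^2 .$$

Here $A$ has $K=n-1-\dim Q$ independent rows, and $Q$ contains a positive vector. The critical points are the solutions with $s\ge 0$ of

$$c-2P^TP\lambda=A^T\mu+\nu\mathbf 1+s,\quad A\lambda=0,\quad \mathbf 1\cdot\lambda=1,\quad\lambda\ge0,\quad\lambda_is_i=0. \tag{1}$$

A critical point with support $S$ is simple exactly if $s_i>0$ for $i\notin S$ and the square linear system for $(\lambda_S,\mu,\nu)$ is nonsingular. Its index is then $|S|-K-1$.

**Point sets as programs.** Let $K=0$ and $c_i=|x_i|^2$, and let $P$ have the columns $x_i\in X$. With $z=P\lambda$ we have $\partial_iq=|x_i-z|^2-|z|^2$. So $\lambda$ is critical exactly if it is supported on $N(z)$, and the notions of critical, simple and index agree with those for $d_X$. The maximum of $q$ on a face of $\Delta$ is the squared radius of the smallest ball enclosing the corresponding points.

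**Lemma 1.** *(a) For a program, $\{q\le\ell\}$ deformation retracts onto the union of the faces of $Q$ on which $q\le\ell$.*

*(b) Let $E,E'$ be $C^1$ functions on polytopes, with no critical values in $[\ell,\ell+3\delta]$. Suppose that there are continuous maps in both directions that raise values by at most $\delta$, and that both composites are homotopic to the identity through maps that raise values by at most $2\delta$. Then the maps induce a homotopy equivalence $\{E\le\ell\}\simeq\{E'\le\ell\}$.*

*Proof.* (a) Treat the other faces in order of decreasing dimension. In each, push away from a relatively interior point with $q>\ell$. By concavity this preserves $q\le\ell$.

(b) A partition of unity combines descent directions $z'-z$ into a flow that stays in the polytope. Hence inclusions between sublevel sets in the given range are homotopy equivalences. In

$$\{E\le\ell\}\to\{E'\le\ell+\delta\}\to\{E\le\ell+2\delta\}\to\{E'\le\ell+3\delta\}$$

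both composites of two consecutive maps are homotopic to such inclusions. So all three maps are equivalences. □

**Lemma 2.** *Let $\lambda^*$ be a simple critical point. Perturb the coefficients of the linear equations in (1), except those of $s$, by a sufficiently small amount. Then a fixed neighborhood of $\lambda^*$ contains exactly one solution with $s\ge0$. It is simple and has the same support.*

*Proof.* Let $S$ be the support of $\lambda^*$. A nearby solution has $\lambda_S>0$, so $s_S=0$. The rows of $A$ and $\mathbf 1$ are independent on $S$, so the equations indexed by $S$ determine $(\mu,\nu)$ continuously from $\lambda$. Thus $s_i>0$ for $i\notin S$, and the support is $S$. The square system has a unique solution, which satisfies the strict inequalities by continuity. □

The next lemma makes arguments of the form "let $\varepsilon\to0$" effective.

**Lemma 3.** *Let $A,c,P$ and finitely many levels be rational functions of $\varepsilon$, given by their coefficient lists. One can compute in polynomial time an $\varepsilon_0>0$ such that the following do not depend on $\varepsilon\in(0,\varepsilon_0]$:*

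- *the signs of the minors of the matrix with rows $\mathbf 1$ and $A$;*
- *the faces of $\Delta$ that meet $Q$;*
- *the supports of the critical points, and which of them are simple;*
- *how the critical values and the maxima of $q$ on faces compare with the levels.*

*Proof.* The maximum on a face is attained at a solution of (1), and every solution satisfies $2q=c\cdot\lambda+\nu$. Add a variable $q-\ell$ for each level and homogenize the linear equations. The listed data are determined by the minors of the resulting matrix and by the sign vectors in its kernel. These sign vectors are in turn determined by the signs of the minors [6, Chapter 3]. Each minor is a rational function of polynomially bounded degree and coefficient length. Cauchy's root bound gives an $\varepsilon_0$ below all positive zeros and poles of those minors that do not vanish identically. □

## 4 From Programs to Point Sets

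We now realize an arbitrary program by a point set. The equations are enforced at widely separated scales, so that each costs only two critical points.

**Theorem 4.** *Given a program in standard form with $n$ variables, $K\ge1$ equations and a matrix $P$ with $k$ rows, and given finitely many noncritical levels $\ell$. One can compute in polynomial time a set $X$ of $n+1$ points in general position in $\mathbb{Q}^{K+k+1}$, and radii $\alpha(\ell)$ with rational squares, such that the following hold.*

*(a) Each simple critical point $b$ of $q$, of index $i$, yields a simple critical point $z_b$ of $d_X$ of index $i+K+1$, computable from $b$ in polynomial time.*

*(b) If all critical points of $q$ are simple, then $d_X$ has exactly $2n+2K$ further critical points. They are simple, have index at most $K$, and are computable in polynomial time.*

*(c) $\tilde H_{i+K+1}(X_{\alpha(\ell)})\cong\tilde H_i(\{q\le\ell\})$ for all $i$. If these groups all vanish, then $X_{\alpha(\ell)}$ is contractible.*

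*Proof.* We make a constant number of successive perturbations. Each time we argue for $\varepsilon\to0$ and then fix $\varepsilon$ by Lemma 3.

*Step 1: generic equations.* Add $\varepsilon i^j$ to the entry $A_{ji}$, and call the new rows $a_1,\dots,a_K$. For every $j$, all maximal minors of $(a_1,\dots,a_j)$ and of $(\mathbf 1,a_1,\dots,a_j)$ become nonzero, since their leading coefficients in $\varepsilon$ are Vandermonde determinants.

The perturbed polytopes converge to $Q$, because $Q$ contains a positive vector and the equations are independent. So limits of critical points are critical. By Lemma 2 the simple ones persist, and no others appear if all are simple. By Lemma 1(b), applied to nearest point projections, the sublevel sets keep their homotopy types and the partition of the critical points into components. By Lemma 1(a), the data in Lemma 3 determine both. Finally, move each level slightly so that it is not the maximum of $q$ on a face. We keep the names $Q$ and $\ell$.

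Let $Q_j=\{\lambda\in\Delta:a_1\cdot\lambda=\dots=a_j\cdot\lambda=0\}$, with $Q_0=\Delta$. A point of $Q_j$ has at least $j+1$ positive coordinates, and $\mathbf 1,a_1,\dots,a_j$ are independent on them. Hence the equations are transversal to all faces of $\Delta$.

Put $q_j=-(a_j\cdot\lambda)^2$ for $j\le K$, and $q_{K+1}=q$. On $Q_{j-1}$ the function $a_j\cdot\lambda$ takes both signs and is constant on no edge. So, outside $Q_j$, the program $(Q_{j-1},q_j)$ has exactly two critical points: the vertices that maximize and minimize $a_j\cdot\lambda$. They are simple and have supports of size $j$.

*Step 2: removing the equations.* Let $Y$ be the matrix with rows

$$\mathbf 1-\tfrac12\varepsilon^{2K+2}c,\quad\varepsilon a_1,\ \dots,\ \varepsilon^Ka_K,\quad\varepsilon^{K+1}P .$$

On $\Delta$ define

$$V(\lambda)=1-|Y\lambda|^2=\sum_{j=1}^{K+1}\varepsilon^{2j}q_j(\lambda)-\tfrac14\varepsilon^{4K+4}(c\cdot\lambda)^2 .$$

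Fix $j$ and put $\mu_i=2\varepsilon^{2i-2j}a_i\cdot\lambda$ for $i<j$. The stationarity equations for $\varepsilon^{-2j}V$ on $\Delta$ become

$$\nabla q_j(\lambda)+O(\varepsilon^2)=\sum_{i<j}\mu_ia_i+\nu\mathbf 1+s,\qquad a_i\cdot\lambda=\tfrac12\varepsilon^{2j-2i}\mu_i\quad(i<j), \tag{2}$$

where the error term is affine in $\lambda$. This is a perturbation of (1) for $(Q_{j-1},q_j)$. By Lemma 2, $V$ has exactly one critical point near each of the $2K$ vertices above and near each simple critical point of $q$. It is simple and has the same support.

Conversely, let critical points of $V$ converge to $\lambda$ as $\varepsilon\to0$. Let $j$ be the first index with $a_j\cdot\lambda\neq0$, or $j=K+1$ if there is none. The equations (2) indexed by the support of $\lambda$ force the multipliers to converge. So $\lambda$ is critical for $(Q_{j-1},q_j)$. Under the hypothesis of (b), we have therefore found all critical points of $V$.

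*Step 3: inversion.* Let $y_i$ be the columns of $Y$, and put $x_i=y_i/|y_i|^2$ and $X=\{0,x_1,\dots,x_n\}$. Then

$$x_i=(1,\varepsilon a_{1i},0,\dots,0)+O(\varepsilon^2),$$

and the $a_{1i}$ are distinct. After translation and scaling, $x_1,\dots,x_n$ converge to distinct points on a line. Hence the critical points $z$ with $0\notin N(z)$ are the $n$ points $x_i$ and $n-1$ midpoints, all simple. The origin is one more.

Now suppose that $z\ne0$ is critical and $0\in N(z)$. The inequality $|z-x_i|\ge|z|$ is equivalent to $2z\cdot y_i\le1$. Write $z=\theta Y\lambda$, with $\theta>0$ and $\lambda\in\Delta$ supported where equality holds. Then $2\theta|Y\lambda|^2=1$, and

$$Y\lambda\cdot y_i\le|Y\lambda|^2,\quad\text{with equality on the support of }\lambda.$$

This says that $\lambda$ is critical for $V$.

Conversely, if $\lambda$ is critical for $V$, then $z=Y\lambda/(2|Y\lambda|^2)$ is critical for $d_X$. Indeed, its weights $\theta\lambda_i|y_i|^2$ on the $x_i$ sum to $\frac12+o(1)$, which leaves a positive weight for the origin. If $\lambda$ is simple, the $y_i$ in its support are affinely independent and lie in a hyperplane that misses the origin. They are then linearly independent, and $z$ is simple.

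This proves (a) and (b). The supports of the $2K$ vertices are found by linear programming, and a simple critical point $z$ is the circumcenter of $N(z)$.

*Step 4: homology.* Identify faces $F$ of $\Delta$ with subsets of $\{x_1,\dots,x_n\}$. By the same substitution, the squared enclosing radius of $\{0\}\cup F$ is

$$\max_{\lambda\in F}\max_\theta\big(\theta-\theta^2|Y\lambda|^2\big)=\max_{\lambda\in F}\frac1{4(1-V(\lambda))}.$$

As $\varepsilon\to0$, the value $\varepsilon^{-2K-2}\max_FV$ tends to $\max_{F\cap Q}q$, or to $-\infty$ if $F\cap Q=\emptyset$. Put

$$\alpha(\ell)^2=\frac1{4(1-\varepsilon^{2K+2}\ell)},\qquad C=\{F: q\le\ell\text{ on }F\cap Q\}.$$

The Čech complex at $\alpha(\ell)$ is then the union of $\Delta$ and the cone over $C$ with apex $0$. It is homotopy equivalent to the suspension of $C$.

Let $C'$ be the complex of faces of $Q$ on which $q\le\ell$. By transversality, $F\mapsto F\cap Q$ is a bijection from the faces outside $C$ to the faces outside $C'$. It lowers dimension by $K$. If $F\cap Q$ is oriented as a preimage under $A$, it preserves incidence numbers up to a global sign. Therefore

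$$\tilde H_{i+K+1}(X_{\alpha(\ell)})\cong H_{i+K+1}(\Delta,C)\cong H_{i+1}(Q,C')\cong\tilde H_i(C').$$

Lemma 1(a) gives the formula in (c). The suspension of an acyclic complex is contractible.

*Step 5: general position.* Number the points from $1$ to $n+1$, and add $\varepsilon(i,i^2,\dots,i^d)$ to the $i$th, with a new $\varepsilon$. Points on the positive moment curve are in general position by Descartes' rule of signs. So all orientation and in-sphere determinants are nonzero polynomials in $\varepsilon$, and Cauchy's bound applies to them. No enclosing radius equals $\alpha(\ell)$, so the Čech complexes do not change. Statements (a) and (b) persist by Lemma 2. □

The construction also tells us something about the flow itself.

**Lemma 5.** *In Theorem 4, let all critical points of $q$ be simple and let $b$ have index 0. Suppose that the levels include $\ell_0,\ell_1,\ell$ with*

$$\ell_0<\min q<\ell_1<q(b)<\ell,$$

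*and put $\alpha=\alpha(\ell)$.*

*(a) If $b$ is the only critical point in its component of $\{q\le\ell\}$, then $z_b$ is maximal in the $\alpha$-flow complex.*

*(b) If $z_b$ is maximal in the $\alpha$-flow complex, then $H_{K+1}(X_\alpha)\neq0$.*

*Proof.* Let $\rho=d_X(z_b)$.

(a) Near $z_b$ we have $N(z)\subseteq N(z_b)$ and $d_X(z)^2\le\rho^2+|z-z_b|^2$. Where the inclusion is proper, the speed is at least some $v_0>0$. Consider a flow line that starts within $\eta^2$ of $z_b$ and leaves the ball of radius $\eta$ around it. If the inclusion were always proper, $d_X$ would gain at least $v_0(\eta-\eta^2)$ on the way, whereas it can gain only $O(\eta^2)$. For small $\eta$, the line therefore passes through a point with $N(z)=N(z_b)$.

From then on $\rho\le r(z)\le\alpha$, as long as the line stays in $X_\alpha$. Since $\rho>\alpha(\ell_0)$, Step 4 shows that $N(z)=\{0\}\cup F$ with

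$$\emptyset\ne F\cap Q\subseteq\{q\le\ell\}.$$

Since $N(z')\subseteq N(z)$ for $z'$ near $z$, the component that contains $F\cap Q$ is constant along the line. So any critical point that the line reaches in $X_\alpha$ comes from a critical point of $q$ in the component of $b$.

(b) The $(K+1)$-simplex $\Theta=\operatorname{conv}N(z_b)$ lies in $X_\rho$, and its boundary lies in $X_{\rho'}$ for some $\rho'\in(\alpha(\ell_1),\rho)$. By Theorem 4(c), $H_K(X_{\alpha(\ell_1)})=0$. All later cells have dimension at least $K+1$, so $H_K(X_{\rho'})=0$. Hence a chain in $X_{\rho'}$ completes $\Theta$ to a cycle $\gamma$ in $X_\rho$.

Let $D$ be a small disk centered at $z_b$, orthogonal to $\Theta$ and of complementary dimension. On $D$ we have $d_X(z)^2=\rho^2+|z-z_b|^2$. So $D$ meets $\gamma$ only at $z_b$, and $\partial D$ has linking number $\pm1$ with $\gamma$.

The flow deforms $\partial D$ in the complement of $X_\rho$. If $z_b$ is maximal and $D$ is small enough, every flow line from $\partial D$ leaves $X_\alpha$. By compactness they have all left by some common time. Then $\gamma$ links a cycle in the complement of $X_\alpha$, and so does not bound in $X_\alpha$. □

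## 5 Finding the Critical Points

We need a small linear program that follows a parabola through exponentially many segments.

**Sawtooth polytope.** Fix integers $B\ge2$ and $m\ge1$. The variables are the distributions of random digits $J_1,\dots,J_m\in\{0,\dots,B\}$. We require that

$$t_{i-1}=\mathbb E[J_i]/B,\qquad t_i=\Pr[J_i\text{ is odd}]\qquad(i=1,\dots,m)$$

define $t_0,\dots,t_m$ consistently. This amounts to $m-1$ linear equations.

Call a point *canonical* if each $J_i$ is supported on at most two consecutive digits. There is exactly one canonical point for each $t_0\in[0,1]$. As $B^mt_0$ moves between consecutive integers, this point moves along a segment, and $t_m$ runs linearly from 0 to 1 or from 1 to 0. Define the linear function

$$\psi=t_0-\sum_{i=1}^mB^{-2i}\,\mathbb E[J_i(B-J_i)].$$

**Lemma 6.** *For fixed $t_0$, the canonical point is the unique minimizer of $\psi$. The minimum is $t_0^2+B^{-2m}t_m(1-t_m)$.*

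*Proof.* We have $B^2t_{i-1}(1-t_{i-1})=\mathbb E[J_i(B-J_i)]+\operatorname{Var}J_i$. At a canonical point $\operatorname{Var}J_i=t_i(1-t_i)$, and the value follows by telescoping.

By induction on $m$, it remains to maximize $\mathbb E[J_1(B-J_1)]+h(t_1)$ for a given mean of $J_1$. Here $h$ is the piecewise linear interpolant of $t(1-t)$ on the grid of width $B^{1-m}$. It is concave, with slopes in $(-1,1)$. Bound $h$ from above by a supporting line, of slope $\kappa\in(-1,1)$, at the canonical value of $t_1$. The sequence $j(B-j)+\kappa\cdot[j\text{ odd}]$ has second differences $-2\pm2\kappa<0$. For a given mean, its expectation is therefore maximized only by the distribution on two consecutive digits. □

**Theorem 7.** *For $X\subset\mathbb{Q}^d$ in general position, it is NP-hard to distinguish the following cases:*

- *$d_X$ has a critical point of index $d$;*
- *$d_X$ has exactly $2|X|+2d-5$ critical points, none of index $d$.*

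*The critical points can be listed in output-polynomial time if and only if* P = NP. *Under the exponential time hypothesis, they cannot be listed in time $f(d)\,L^{o(d)}$ for any function $f$, where $L$ is the combined length of input and output.*

*Proof.* Given $m$ lists of integers $a_{i,0},\dots,a_{i,n-1}$, we ask whether one entry can be chosen from each list so that the sum is zero. For $n=2$ this contains Subset Sum.

Take the sawtooth polytope with $B=4n-1$. For $J_i$, give the digits $4l$ and $4l+1$ the weight $a_{i,l}$. Call the other digits gaps and give them weight 0. Let $W=1+\max|a_{i,l}|$ and

$$g=\Big|\sum_i\mathbb E[\text{weight of }J_i]\Big|+W\sum_i\Pr[J_i\text{ is a gap}].$$

At a canonical point each $J_i$ meets at most one pair $\{4l_i,4l_i+1\}$. Choose $l_i$ arbitrarily if it meets none. Then $g\ge|\sum_ia_{i,l_i}|$. So if there is no solution, $g\ge1$ at all canonical points. If there is one, $g=0$ on a whole segment. On this segment $t_m$ increases with $t_0$, because each pair begins with an even digit.

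Put $x=B^mt_0$ and $D=2mW+1$. Along the canonical points, the slopes of $g$ with respect to $x$ have absolute value less than $D$. Add a variable $y$ and the constraints

$$x\ge\tfrac12,\qquad \max\big\{g,\ \tfrac12+2D(1-t_m)\big\}\le y\le3D,$$

and let

$$q=B^{2m}\psi-x^2+x+\eta\,(y+Dx).$$

For fixed $x$ this is a linear program. The nonzero reduced costs of $\psi$, over all bases, are bounded away from zero by a small constant that does not depend on $x$. So for small $\eta<1/(2D^2)$, a minimizer of $q$ at fixed $x$ also minimizes $\psi$. By Lemma 6 it is unique: it is the canonical point with the least feasible $y$. All critical points lie on the path formed by these minimizers.

With $x=j+\theta$, where $j$ is an integer and $0<\theta\le1$, the left derivative of $q$ along the path is

$$2(1-\theta)+\eta\,(y'+D). \tag{3}$$

This is positive unless $y=\frac12+2D(1-\theta)$ and $y'=-2D$.

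Suppose that there is no solution. Then $y\ge1$, so in the exceptional case $1-\theta\ge1/(4D)$, and (3) is again positive. Hence the only critical point is the minimum at $x=\frac12$.

Suppose that there is a solution. On its segment, (3) vanishes at $\theta=1-\eta D/2$. This point is critical. Indeed, minimizing the linearization of $q$ at fixed $x$ gives a convex function of $x$ whose derivative vanishes there.

Both points are simple. Each lies inside a segment, so exactly $m(B-1)$ probabilities vanish. These probabilities, the slack of $y\ge\frac12+2D(1-t_m)$, and $x$ form affine coordinates. The multipliers of the probabilities and of the slack are positive because the minimizer at fixed $x$ is unique. At the first point, the multiplier of $x\ge\frac12$ is positive by (3). The indices are 0 and 1, respectively.

The polytope has dimension $m(B-1)+2$ and is given by $m(B+1)+5$ inequalities. They can all be satisfied strictly, by making each digit uniform within each parity class. So $K=2m+3$ and $k=1$. Theorem 4 yields a point set in dimension $d=2m+5$ with the asserted dichotomy.

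An output-polynomial algorithm distinguishes the two cases: run it for the time allowed in the second case. Conversely, critical points are rational, have polynomial length, and can be recognized by linear programming. If P = NP, they can be listed by prefix search.

Finally, the exponential time hypothesis implies that Subset Sum with $M$ numbers of $O(M)$ bits needs time $2^{\Omega(M)}$. This follows from sparsification [15] and the usual reduction from 3-SAT. Split the numbers into $m$ groups, list the subset sums of each group, and subtract the target from the first list. The resulting point set has length $(M2^{M/m})^{O(1)}$, with an absolute exponent. An algorithm with the stated running time, applied with a large fixed $m$, would solve Subset Sum in time $O(2^{\epsilon M})$ for any $\epsilon>0$. □

## 6 From Networks to Programs

To encode long computations we need more general functions than quadratics.

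**Networks.** Let $\sigma(s)=\max\{s,0\}^2$. A network on a box $Z_0$ consists of gates and an output,

$$u_i=\sigma\big(a_i(t,u_1,\dots,u_{i-1})\big)\quad(i=1,\dots,N),\qquad G(t)=a_{N+1}(t,u),$$

with rational affine functions $a_i$. It comes with a bound $R$ for all gate values on $Z_0$. The function $G$ is $C^1$, and large constants bound the Lipschitz constants of $G$ and $\nabla G$. Since $s^2=\sigma(s)+\sigma(-s)$, networks can form products and all $C^1$ piecewise quadratic functions of one variable.

**Regular functions.** The *slope* of a function at a point of a box is its largest rate of decrease along a feasible unit direction, or 0 if it decreases along none. We call $G$ regular if we are given finitely many points $p$ and a constant $\gamma>0$ with the following properties.

- **(R1)** On the cube $\|t-p\|_\infty\le\gamma$, we have
$$G(t)=G(p)+\sum_i\big(\kappa_i(t_i-p_i)+c_i(t_i-p_i)^2\big)$$
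with given coefficients. Each coordinate is *pinned* or *free*. Pinned means that $p_i$ is an end of its interval and $\kappa_i(t_i-p_i)>0$ on the rest of the interval. Free means that $p_i$ is interior, $\kappa_i=0$ and $c_i<0$.
- **(R2)** The slope at every $t$ is at least $\gamma\min\{1,\min_p|t-p|\}$.

The points $p$ are exactly the critical points of $G$. The index of $p$ is its number of free coordinates. We may assume that the cubes are disjoint.

**Theorem 8.** *Given a regular network $G$, a noncritical level $\ell$ and a tolerance. One can compute in polynomial time a program and all its critical points, with the following properties. The critical points are simple. They correspond bijectively to those of $G$, with the same indices and with values within the tolerance. Moreover $\{q\le\ell\}\simeq\{G\le\ell\}$, with the same partition of the critical points into components.*

*Proof.* Call a function a *formula* if it is built from affine functions and terms $\pm\sigma(\text{affine})$ by sums, positive multiples and maxima. Call it a *convex formula* if only the sign $+$ occurs. All formulas below have polynomial size.

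*Step 1: the gates become variables.* Let $Z=Z_0\times[0,R]^N$, write $z=(t,u)$, and let $u(t)$ be the true gate values. Put

$$H(t,u)=a_{N+1}(t,u)+\sum_{i=1}^NM^{N+1-i}\,\big|u_i-\sigma(a_i(t,u))\big| .$$

Here $M=2L_0+2$, where $L_0$ bounds the partial derivatives of $a_{N+1}$ and of the $\sigma(a_i)$ on $Z$. Moving the first wrong $u_i$ toward $u_i(t)$ lowers $H$ at rate at least

$$M^{N+1-i}-2L_0M^{N-i}\ge1.$$

So correcting the gates in order is a deformation retraction onto the graph of $u(t)$ that does not increase $H$. In particular, $H(t,u)\ge G(t)$.

*Step 2: switching the gates off near critical points.* Let $G_p$ be the polynomial in (R1) minus $C\sum_i\sigma(|t_i-p_i|-\gamma/2)$, with $C$ large. Then $G_p$ is a formula, $G_p\le G$ on $Z_0$, and equality holds for $\|t-p\|_\infty\le\gamma/2$.

Let $\chi:\mathbb{R}\to[0,1]$ be $C^1$ and piecewise quadratic, equal to 1 on $[-\gamma/4,\gamma/4]$ and to 0 outside $[-\gamma/2,\gamma/2]$. With $C'>\max H-\min G$, define the formula

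$$E_0(t,u)=\max\Big\{H(t,u)-C'\sum_p\min_i\chi(t_i-p_i),\ \ \max_pG_p(t)\Big\}.$$

Then $E_0(t,u)\ge G(t)$. Equality holds if $u=u(t)$, and also if $\|t-p\|_\infty\le\gamma/4$ for some $p$. Correcting the gates does not increase $E_0$.

We claim that the slope of $E_0$ at $(t,u)$ is at least a small constant times the slope of $G$ at $t$. Let $v$ be a feasible unit direction at $t$. If $u=u(t)$, lift $v$ along the graph, where $E_0=G$. Otherwise, move along $v$ and correct the first wrong gate at a large constant speed. The first entry of the maximum then decreases faster than $G$. An entry $G_p$ can attain the maximum only if $G_p(t)=G(t)$, and then it decreases at least as fast as $G$, since $G_p\le G$. This proves the claim.

Consequently, for small $\varepsilon$, the formula $E_1=E_0+\varepsilon\sum_iu_i$ satisfies (R1) and (R2) on $Z$, with a smaller $\gamma$. Its critical points are the points $(p,0)$, with all $u_i$ pinned. We denote them by $p$ again.

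*Step 3: caps.* For all large $C$, the function $E_1+C|z|^2$ is a convex formula. For a term $-\sigma(a)$ this follows from $a^2-\sigma(a)=\sigma(-a)$ and Lagrange's identity

$$|w|^2|z|^2-(w\cdot z)^2=\sum_{i<j}(w_iz_j-w_jz_i)^2.$$

The property passes to sums, positive multiples and maxima. Choose an integer $\omega$ such that it holds for $C\ge\omega^2/2$. With $\kappa=\nabla E_1(p)$ and $h>0$, put

$$E_p(z)=E_1(p)+h+\kappa\cdot(z-p)-\omega^2|z-p|^2,\qquad E_2=\max\{E_1,\max_pE_p\}.$$

By convexity, $E_p(z)\ge E_1(z)$ implies $|z-p|^2\le2h/\omega^2$.

Choose small disjoint balls $U_p$ around the points $p$, independent of $h$, on which the following hold. Moving a pinned coordinate toward $p_i$ lowers both $E_1$ and $E_p$ at rate at least $|\kappa_i|/2$. Moving a free coordinate away from $p_i$ lowers both at rate at least $2|c_i||z_i-p_i|$. Take $h$ so small that $E_p<E_1$ outside the interior of $U_p$. Then $E_2$ satisfies (R2), again with a smaller $\gamma$.

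Write $\varphi=E_1+\omega^2|z|^2$ and $L_p=E_p+\omega^2|z|^2$. The function $L_p$ is affine, and $L_p(p)=\varphi(p)+h$. Near $p$ it will hide the errors that we make in approximating $\varphi$.

*Step 4: the program.* Let $\delta$ be small, chosen after all previous constants. We have $\sigma(s)=\min\{v^2:v\ge s,\ v\ge0\}$. Lemma 6 with $B=2$ approximates $v^2$ on a bounded interval, with error exponentially small in the size of the linear program. Apply this to every term of the convex formula $\varphi$, and add a bounded variable for each maximum. We obtain a polytope $\Pi$ of polynomial description, with affine maps $\zeta:\Pi\to Z$ and $\xi:\Pi\to\mathbb{R}$, such that

$$\big|\min\{\xi(w):\zeta(w)=z\}-\varphi(z)\big|\le\delta\qquad(z\in Z).$$

By passing to its affine hull, we may assume that $\Pi$ is full-dimensional in some $\mathbb{R}^{N'}$. Let $L$ be a Lipschitz constant of $\varphi$ for the maximum norm. By linear programming, find interior points $w_p$ of $\Pi$ with

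$$\xi(w_p)+L\|\zeta(w_p)-p\|_\infty\le\varphi(p)+2\delta .$$

Let $g(w)=\delta'\max\{w_1,\dots,w_{N'},-\sum_iw_i\}$, with $\delta'$ so small that $g\le\delta$ on $\Pi-\Pi$. Note that $g(w)>0$ for $w\ne0$.

Let $Q$ consist of the triples $(z,y,w)\in Z\times\mathbb{R}\times\Pi$ with $y$ at most a large constant and

$$y\ge\xi(w)+L\|z-\zeta(w)\|_\infty,\qquad y\ge L_p(z)+g(w-w_p)\quad\text{for all }p. \tag{4}$$

Put $q=y-\omega^2|z|^2$, and let $F(z)$ be the minimum of $q$ for fixed $z$. Then $|F-E_2|\le\delta$.

For $\delta<h/4$ there is a ball $U'_p\subset U_p$ around $p$, of small constant radius independent of $\delta$, on which

$$\varphi(p)+2\delta+L\|z-p\|_\infty<L_p(z).$$

For $z\in U'_p$, the point $(z,L_p(z),w_p)$ is feasible, and the only tight constraints in (4) are those belonging to $p$. So $F=E_p$ on $U_p'$, and the minimum is attained only at $w=w_p$.

*Step 5: critical points.* A critical point $(z,y,w)$ minimizes the linearization of $q$. Hence $q(z,y,w)=F(z)$, and $z$ minimizes $F(z')+\omega^2|z'-z|^2$ over $z'\in Z$. Let $z^\circ$ minimize $E_2(z')+(\omega^2+1)|z'-z|^2$. Then

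$$E_2(z^\circ)+(\omega^2+1)|z^\circ-z|^2\le E_2(z)\le E_2(z^\circ)+\omega^2|z^\circ-z|^2+2\delta .$$

Thus $|z^\circ-z|\le\sqrt{2\delta}$, and the slope of $E_2$ at $z^\circ$ is at most $2(\omega^2+1)\sqrt{2\delta}$. For small $\delta$, (R2) places $z$ in the interior of some $U'_p$. There $F=E_p$, whose only critical point in $U'_p$ is $p$. So the critical point is $(p,L_p(p),w_p)$.

Conversely, the tight constraints at this point are the pinned coordinates and the $N'+1$ inequalities of (4) that belong to $p$. They are independent. The gradient of $q$ is the average of the inward normals of those $N'+1$ inequalities plus $(\kappa,0,0)$, so all multipliers are positive. The face is parametrized by the free coordinates, and $q$ is strictly concave on it. The point is therefore a simple critical point of the right index, with value $G(p)+h$.

*Step 6: topology.* We have $|F-E_0|\le\delta_1:=\delta+h+\varepsilon NR$, and we may take $\delta_1$ as small as the tolerance and Lemma 1(b) require. There is a continuous section $s:Z\to Q$ with $q\circ s=F$. To obtain it, triangulate $Z$ so that $F+\omega^2|z|^2$ is affine on each simplex, and interpolate minimizers at the vertices.

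Consider the projection $Q\to Z_0$ and the map $t\mapsto s(t,u(t))$. Both raise values by at most $\delta_1$, and one composite is the identity. To deform the identity of $Q$ into the other composite, move linearly to $s(z)$ and then apply $s$ to the correction of the gates. This raises $q$ by at most $2\delta_1$. So Lemma 1(b) applies. The projection sends critical points to their counterparts, which gives the statement on components. □

## 7 Computing the Topology

We now build a network with a constant number of critical points whose sublevel set records exponentially many iterations of a map.

**Machines.** Let $j\in\{1,2\}$ and $m\ge j$. Put

$$I=[0,1]^m,\qquad\Gamma=[0,1]^j\times\{0\}\subseteq I,\qquad a(x)=\sum_{i\le j}(x_i-\tfrac12)^2.$$

A machine is a pair of networks $f:I\to I$ and $\beta:I\to[0,1]$ with the following properties.

- **(M1)** $\beta=1$ where $a\le\frac1{16}$, and $\beta=0$ on $\Gamma\cap\{a\ge\frac1{10}\}$.
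- **(M2)** If $\beta(x)<1$, then $\beta$ and $\nabla\beta$ vanish at $f(x)$.

Every iterate of $f$ maps the sphere $\partial\Gamma$ into $\{\beta=0\}\subset\{a>0\}$, and $\{a>0\}$ deformation retracts onto $\partial\Gamma$. So each iterate has a degree on $\tilde H_{j-1}(\partial\Gamma)=\mathbb{Z}$. We write $e_1=(1,0,\dots,0)$.

**Lemma 9.** *Given a machine and an integer $T\ge1$ in binary, let $D$ be the degree of $f^{2T}$. One can compute in polynomial time a regular network $G$ with $3^{j+1}$ critical points, for which $\frac12$ is noncritical and $Y=\{G\le\frac12\}$ satisfies*

$$\tilde H_{j-1}(Y)\cong\mathbb{Z}/D\mathbb{Z},\qquad\tilde H_j(Y)\cong\ker(D:\mathbb{Z}\to\mathbb{Z}).$$

*All other reduced homology vanishes.*

*For $j=1$ there is a known critical point $b$ of index 0 with $\min G<G(b)<\frac12$. If $f^{2T}(0)=f^{2T}(e_1)=0$, then $b$ is the only critical point in its component of $Y$.*

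*Proof.* *The function.* By (M2) and the Lipschitz continuity of $\nabla\beta$, there is a large constant $L$ with

$$\beta(y)\le\beta(x)+L|y-f(x)|^2\qquad(x,y\in I). \tag{5}$$

We also take $L$ to be a Lipschitz constant for $\beta$. The function $\Phi(s)=\sigma(1-s)-\sigma(\frac12-s)$ is nonincreasing, equals $\frac34-s$ for $s\le\frac12$, and vanishes for $s\ge1$. Put

$$\beta_0=4\Phi(5a)+L\sum_{i>j}x_i,\qquad\beta_1=\Phi(16a).$$

By (M1) we have $\beta_0\ge\beta\ge\beta_1$, and all three vanish on $\partial\Gamma$.

Define functions $W_i(x,y)$ on $I\times I$ for integers $i$. Let $W_i=0$ for $i\le-2$, let $W_i=\beta_0(x)$ for $|i|\le1$, and let $W_i=\beta_1(x)$ for $i\ge4T+3$. For $2\le i\le4T+2$, let $W_i$ run cyclically through

$$\beta(x),\qquad\beta(x)+L|y-f(x)|^2,\qquad\beta(y),\qquad\beta(y)+L|x-f(y)|^2 .$$

Let $S$ be the $C^1$ step with $S(s)=8\sigma(s-\frac14)$ for $s\le\frac12$ and $S(1-s)=1-S(s)$. It satisfies $S'^2\le32S$. For $\tau\in[i,i+1]$, set

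$$W(\tau,\cdot)=(1-S(\tau-i))\,W_i+S(\tau-i)\,W_{i+1}.$$

Let $\tau_+=4T+4$, $\tau_-=-2\tau_+$ and $\varepsilon=1/(32\tau_+^2)$. On $[\tau_-,\tau_+]\times I\times I$ define

$$G=W-\varepsilon\tau^2+\varepsilon'\Big(\sum_{i>j}x_i+\sum_iy_i-a(x)\Big),$$

where $\varepsilon'$ is a small constant.

*It is a small network.* The cyclic part of $W$ is $\sum_{i=2}^5c(\tau-i)W_i$. Here $c$ is even, has period 4, and equals $S(1-|s|)$ on $[-2,2]$. In particular, $c$ is constant on $[-\frac14,\frac14]$.

Let $\langle s\rangle=|s|$ for $|s|\ge\frac14$, and $\langle s\rangle=2s^2+\frac18$ otherwise. For $i\ge2$, the $C^1$ fold $s\mapsto\langle s-2^i\rangle$ maps $[0,2^{i+1}]$ into $[0,2^i]$ and preserves the value of $c$. After a shift by a multiple of 4, $O(\log T)$ folds bring the argument into $[0,4]$, where $c$ has a constant number of pieces. The cyclic part is joined to the two ends by cutoffs near $\tau=2$ and $\tau=4T+2$, where $W$ does not depend on $\tau$.

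*It is regular.* For $\tau<0$, decreasing $\tau$ lowers $G$ at rate at least $2\varepsilon|\tau|$.

For $\tau>0$, inequality (5) shows that $W$ is nonincreasing in $\tau$, except on the intervals where a term $L|y-f(x)|^2$ or $L|x-f(y)|^2$ is switched on. In the first case, increase $\tau$ at unit speed and move $y$ with velocity $\Lambda(f(x)-y)$, where $\Lambda=4Lm/\varepsilon$. This direction is feasible, and the derivative of $W$ along it is

$$L(S'-2\Lambda S)\,|y-f(x)|^2\le Lm\max_{s\ge0}\big(\sqrt{32s}-2\Lambda s\big)=\frac{4Lm}\Lambda=\varepsilon .$$

The second case is symmetric. On the remaining intervals, just increase $\tau$. If $\varepsilon'\le\varepsilon/(\Lambda m)$, we obtain a vector field on $0<\tau<\tau_+$ with $\dot\tau=1$ that lowers $G$ at rate at least $\varepsilon\tau$.

For $\tau$ within distance 1 of $\tau_-$, $0$ or $\tau_+$, the function $W$ equals $0$, $\beta_0$ or $\beta_1$, respectively. There, moving $x_i$ with $i\le j$ away from $\frac12$ lowers $G$ at rate at least $2\varepsilon'|x_i-\frac12|$. Moving any other coordinate of $x$ or $y$ toward 0 lowers it at rate at least $\varepsilon'$.

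These estimates give (R2) for the points

$$\tau\in\{\tau_-,0,\tau_+\},\qquad x\in\{0,\tfrac12,1\}^j\times\{0\},\qquad y=0 .$$

Near each of them the $\Phi$-term vanishes or is affine in $a$, which gives (R1). Up to $O(\varepsilon')$, the critical values are $-\frac18$, $-\frac1{32}$, $0$, $\frac{23}{32}$ and $3$.

*Its topology.* Let $Y_-$, $Y_0$ and $Y_+$ be the parts of $Y$ with $\tau\le0$, $\tau=0$ and $\tau\ge0$. Decreasing $\tau$ retracts $Y_-$ onto $\{\tau_-\}\times I\times I$, so $Y_-$ is contractible. The flow of the vector field above retracts $Y_+$ onto its slice at $\tau_+$. This slice and $Y_0$ both avoid $\{a=0\}$. Both deformation retract onto a copy of $\partial\Gamma$: move $y$ and the $x_i$ with $i>j$ to 0, and then push radially outward in $\Gamma$.

To identify the inclusion $Y_0\subset Y_+$, start at $(0,x,0)$ with $x\in\partial\Gamma$. Advance to $\tau=2$, where $W$ does not depend on $y$, and move $y$ linearly to $f(x)$. Advance to $\tau=4$, where $W$ does not depend on $x$, and move $x$ linearly to $f(y)$. Do this $T$ times, and then advance to $\tau_+$. Throughout we have $W=0$, so this is a homotopy in $Y_+$. At its end, the first register holds $f^{2T}$ of the starting point.

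Hence the inclusion has degree $D$. The sets are compact and semialgebraic, so the Mayer–Vietoris sequence applies and gives the stated homology.

For $j=1$, take $b=(\tau_+,e_1,0)$. The set $Y_+$ has two components. If $f^{2T}$ sends both points of $\partial\Gamma$ to 0, then the component of $b$ misses $Y_0$. It is then a component of $Y$, and it contains no other critical point. □

We can now prove the main result.

**Theorem 10.** *Consider inputs consisting of a set $X\subset\mathbb{Q}^d$ in general position, a radius $\alpha$, and the complete list of critical points of $d_X$. Assume that the critical points are simple and number at most $4|X|$. The following problems are PSPACE-hard:*

*(a) deciding whether $X_\alpha$ is contractible, given that otherwise it has nonzero reduced homology over every field;*

*(b) deciding whether a given critical point is maximal in the $\alpha$-flow complex.*

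*Over any fixed prime field, the Čech barcode of a finite set in $\mathbb{Q}^d$ can be computed in output-polynomial time if and only if* P = PSPACE.

*Proof.* Fix a PSPACE-complete language. From an input word, one can build in polynomial time a Boolean circuit $\{0,1\}^m\to\{0,1\}^m$ that performs one step of the computation. Reserve the strings $0$ and $(1,\dots,1)$ as fixed points for rejection and acceptance, and let $e_1$ map to the initial configuration. The orbit of $e_1$ reaches one of the two fixed points within $T=2^m$ steps.

Replace NOT by $1-u$ and AND by $uv$, and feed the circuit with $S(x_1),\dots,S(x_m)$. This gives a network $f:I\to I$. Let $S_1$ be a $C^1$ piecewise quadratic step that equals 0 up to $\frac1{16}$ and 1 from $\frac1{10}$ on. Put

$$\beta(x)=1-\prod_iS_1\big((x_i-\tfrac12)^2\big).$$

Condition (M1) holds with $j=1$. If $\beta(x)<1$, then every $S(x_i)$ is 0 or 1. So $f(x)$ is a vertex of $I$, and $\beta$ vanishes near it. This gives (M2). The degree of $f^{2T}$ is 1 if the word is accepted and 0 otherwise.

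Apply Lemma 9, Theorem 8 and Theorem 4 with $\ell=\frac12$. Choose the tolerance so that $b$ does not become a global minimum, and include levels $\ell_0,\ell_1$ as in Lemma 5. We obtain $X$, the radius $\alpha=\alpha(\frac12)$, and all critical points. Their number is

$$2n+2K+3^{j+1}=4|X|-6-2\dim Q+3^{j+1}\le4|X|,$$

since we may assume $\dim Q\ge11$ by adding idle gates.

If the word is accepted, then $X_\alpha$ is contractible, and $z_b$ is not maximal by Lemma 5(b). If it is rejected, then $H_{K+1}(X_\alpha)\cong H_{K+2}(X_\alpha)\cong\mathbb{Z}$, and $z_b$ is maximal by Lemma 5(a). This proves (a) and (b).

The barcodes of these instances have at most $4|X|$ bars, and the squares of their endpoints are rationals of polynomial length. An output-polynomial algorithm would therefore solve (a) in polynomial time.

Conversely, the multiplicity of a bar is an alternating sum of ranks of submatrices of the Čech boundary matrix. These matrices have exponential size, with entries computable in polynomial time. Rank is in NC [19], so the multiplicity can be computed in polynomial space. If P = PSPACE, prefix search lists the bars in output-polynomial time. □

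Theorem 10(a) applies to every sketch of $X_\alpha$ from which the Betti numbers can be read in polynomial time. Unless P = PSPACE, no such sketch can be computed in time polynomial in the input length and the number of critical points. For simplicial sketches, no complexity assumption is needed.

**Theorem 11.** *For every $T\ge2$ there are a set $X$ in general position, of description length $(\log T)^{O(1)}$, and a radius $\alpha$ with the following properties. The function $d_X$ has at most $4|X|$ critical points, and one homology group of $X_\alpha$ is cyclic of order $4^T$. If a simplicial complex, or a regular cell complex, with $N$ cells is homotopy equivalent to $X_\alpha$, then $N\log_2N\ge4T$.*

*Proof.* Take $m=j=2$ and write $w=(x_1-\frac12)+\mathrm i\,(x_2-\frac12)$, so that $a=|w|^2$. Let

$$\beta=1-S_1(a),\qquad f(x)=\Big(S\big(\tfrac12+8\operatorname{Re}w^2\big),\ S\big(\tfrac12+8\operatorname{Im}w^2\big)\Big).$$

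Condition (M1) is clear. If $\beta(x)<1$, then $|w^2|>\frac1{16}$, so the real or imaginary part of $w^2$ exceeds $\frac1{32}$ in absolute value. Hence $f(x)\in\partial\Gamma$, which gives (M2).

On $\partial\Gamma$, the vector $f(x)-(\frac12,\frac12)$ is nonzero and lies in the same closed quadrant as $w^2$. So $f$ has degree 2, and $f^{2T}$ has degree $4^T$. Lemma 9, Theorem 8 and Theorem 4 give $H_{K+2}(X_\alpha)\cong\mathbb{Z}/4^T\mathbb{Z}$. The critical points are counted as before.

The boundary matrices of a regular cell complex have entries $0,\pm1$. The order of the torsion subgroup in any degree divides a nonzero minor of one of them. Hadamard's inequality gives $4^T\le N^{N/2}$. □

## 8 Conclusions

We have shown that a flow complex of linear size need not be easy to compute or to use. Finding its cells is NP-hard. Finding their incidences or the homology is PSPACE-hard even when the cells are known. Replacing the complex by a simplicial one can require superpolynomially many simplices.

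These are worst-case results about exact computation. Our point sets have exponentially close critical values and are not dense samples of a fixed set of positive reach. The results therefore leave the asymptotic reconstruction guarantee of [14] intact, and they do not exclude fast approximation. It remains open whether an output-polynomial algorithm exists when the critical values are separated by an inverse polynomial fraction of the diameter.
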